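# Breakdown and spurious zero eigenvalues of Pythagorean block classical Gram-Schmidt in the Arnoldi process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block classical Gram-Schmidt with Pythagorean inner product (`BCGS-PIP`) and its reorthogonalized variants have been analyzed for inputs $X$ with $O(\varepsilon)\kappa^2(X)<1$, where $\varepsilon$ is the unit roundoff. In the Arnoldi process for a matrix $A$, this condition expires by the time the GMRES residual reaches about $\sqrt\varepsilon$, however well conditioned $A$ is. We study what `BCGS-PIP` computes from then on. We assume that $O(\varepsilon)\kappa^2(A)<1$ and, for block size $s>1$, that the block residuals are not too ill conditioned. The outcome is then decided by the sign of the smallest eigenvalue of an $s\times s$ matrix of rounding errors, unless that eigenvalue is exceptionally close to zero. If it is negative, the process fails before the residual becomes much smaller than its square root in modulus. If it is positive, the process continues, but its Hessenberg matrix approaches one with $s$ spurious zero eigenvalues. Slightly shortening the first block vector forces the second outcome. For $s=1$, GMRES with this change and a single Gram-Schmidt pass reaches a relative residual of $O(\varepsilon)\kappa^2(A)$, although its own residual estimate stays above a multiple of $\sqrt\varepsilon$.

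**Keywords:** Gram-Schmidt algorithm, Arnoldi process, GMRES, low-synchronization, loss of orthogonality, breakdown

**MSC:** 65F10, 65F15, 65F25, 65G50

**Novelty statement:** Pythagorean Gram-Schmidt is analyzed for Arnoldi inputs beyond the restriction $O(\varepsilon)\kappa^2(X)<1$. Breakdown and spurious zero eigenvalues are shown to be the two signs of one error. Under the assumptions above, a single scaling factor controls this sign.

## 1 Introduction

`BCGS-PIP` [3, 15] needs only one synchronization point per block vector, because it obtains the diagonal blocks of the triangular factor from the Pythagorean theorem. Its *loss of orthogonality* (LOO) on an input $\mathcal X$ is at most $O(\varepsilon)\kappa^2(\mathcal X)$. Carson, Lund, Ma, and Oktay [2] obtain $O(\varepsilon)$ for two reorthogonalized variants, `BCGS-PIP+` and `BCGS-PIPI+`, and Carson and Ma [5] do so with one synchronization point. All of these results assume

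$$O(\varepsilon)\kappa^2(\mathcal X)\le \tfrac12 .\tag{1}$$

The main intended application is the Arnoldi process. There the input is $\mathcal X_k=[Q_1\ \ A\mathcal Q_k]$, where $\mathcal Q_k$ is the basis computed so far. The smallest singular value of $\mathcal X_k$ is at most the relative GMRES residual [14], so every convergent run violates (1) about halfway to full accuracy. Breakdowns of the square root or Cholesky factorization are well documented. They are handled by restarting [8, 10], or avoided by switching to a more expensive method [5]; see also [4, 19].

We ask what `BCGS-PIP` computes if it is simply left running. Our starting point is the observation in [2] that the first block vector needs special care when it is not reorthogonalized. In the Arnoldi process, the effect of a defect $M_0=I-Q_1^TQ_1$ in that vector can be described exactly. In the absence of further errors, `BCGS-PIP` performs the Arnoldi process for $A\oplus 0$, with weight $M_0$ on the added null space.

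We show that, to leading order, all later rounding errors merely change this weight. Assume that $O(\varepsilon)\kappa^2(A)<1$ and, when $s>1$, that the block residuals satisfy the conditioning bound in (3) below. We then prove the following.

* Unless its smallest eigenvalue is exceptionally close to zero, the weight decides between failure and spurious zero eigenvalues (Theorems 2 and 3).
* In the second case, the GMRES iterate stays close to optimal over the computed basis even after orthogonality is lost (Theorem 4).
* A shortened first block forces the second case. For $s=1$, this gives a relative residual of $O(\varepsilon)\kappa^2(A)$ (Corollary 4). It also carries `BCGS-PIP+` beyond (1) (Corollary 5).

Explaining rounding errors by an augmented problem goes back to the analyses of modified Gram-Schmidt (MGS) by Björck and Paige [1] and of the Lanczos process by Paige [12]. The closest phenomenon we know of is the growth of null space components in Lanczos and Arnoldi methods with a semidefinite inner product [11, 16]. There the null space belongs to the problem, whereas here the algorithm creates it. Protecting a Cholesky factorization by a shift is the idea behind shifted Cholesky QR [7]; our scaling amounts to shifting the first diagonal block only. GMRES with MGS is backward stable [13], and it has low-synchronization forms that compute additional inner products between basis vectors [17]. Our residual bound is weaker than backward stability, but it needs no such inner products.

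Section 2 analyzes the unmodified process, and Section 3 the shortened first block. Section 4 shows that both outcomes occur in floating-point arithmetic, and Section 5 concludes.

We close with notation. Block vectors $Q_k$ are $m\times s$, and $\mathcal Q_k=[Q_1\ \cdots\ Q_k]$. The matrix $E_j$ is the $j$th block column of an identity matrix. Norms are 2-norms, $\preceq$ is the semidefinite order, and $^+$ denotes the pseudoinverse. Coefficient vectors and matrices are padded with zero rows where needed. All quantities produced by an algorithm are the computed ones. We use the standard model of arithmetic [9], without underflow or overflow, and $O(\varepsilon)$ hides a low-degree polynomial in the dimensions. We scale $A$ so that $\|A\|\le1$.

## 2 Behavior of `BCGS-PIP` in the Arnoldi process

Algorithm 1 is the block Arnoldi process with `BCGS-PIP`. Here `IO` is an intraorthogonalization routine, and we assume $\|Q_1\|\le2$.

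> **Algorithm 1** (Block Arnoldi with `BCGS-PIP`)
>
> 1. $[Q_1,R_{11}]=\mathtt{IO}(B)$
> 2. **for** $k=1,\dots,p$ **do**
> 3. $\quad V_k=AQ_k$
> 4. $\quad \begin{bmatrix}H_{1:k,k}\\ P_k\end{bmatrix}=[\mathcal Q_k\ \ V_k]^TV_k$
> 5. $\quad H_{k+1,k}=\mathtt{chol}\big(P_k-H_{1:k,k}^TH_{1:k,k}\big)$
> 6. $\quad Q_{k+1}=(V_k-\mathcal Q_kH_{1:k,k})H_{k+1,k}^{-1}$
> 7. **end for**

Let $\underline{\mathcal H}_k$ be the $(k+1)s\times ks$ block Hessenberg matrix $(H_{ij})$, and let $\mathcal H_k$ be its upper square part. Set

$$\mathcal X_k=[Q_1\ \ A\mathcal Q_k],\qquad \mathcal R_k=[E_1\ \ \underline{\mathcal H}_k],\qquad M_0=I-Q_1^TQ_1,$$

with $\mathcal X_0=Q_1$ and $\mathcal R_0=I$. The matrix $\mathcal R_k$ is upper triangular.

Fix $\Lambda\ge2$. We call step $k$ *regular* if `chol` succeeds and $\|\mathcal Q_{k+1}\|\le\Lambda$. Otherwise we say that the process *fails* at step $k$. We take $\Lambda=2$ except in Section 4; the proofs in Sections 2.2 and 2.3 hold for any $\Lambda\ge2$.

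The first lemma restates the residual and Cholesky residual bounds of [3, 15]. It assumes a bound on the basis in place of (1), and it keeps track of the structure of the errors.

**Lemma 1.** *There is an $\eta=O(\varepsilon)\Lambda^4$ with the following property. Suppose that steps $1,\dots,k-1$ are regular. Then there are symmetric matrices $\Delta_0=0,\Delta_1,\dots,\Delta_k$, each a leading principal submatrix of the next, with $\|\Delta_k\|\le\eta$, such that the matrices*

$$\mathcal G_j=\mathcal X_j^T\mathcal X_j+E_1M_0E_1^T+\Delta_j$$

*satisfy the following for $1\le j\le k$.*

*(a) `chol` succeeds in step $j$ if and only if $\mathcal G_j\succ0$. In that case*

$$\mathcal R_j^T\mathcal R_j=\mathcal G_j,\qquad \mathcal Q_{j+1}\mathcal R_j=\mathcal X_j+\mathcal D_j,$$

*where $\mathcal D_j=[0\ D_1\ \cdots\ D_j]$ and $\|\mathcal D_j\|\le\eta\max\{1,\|Q_{j+1}\|/\Lambda\}$.*

*(b) $H_{1:j,j}=\mathcal Q_j^TAQ_j+\Gamma_j$ with $\|\Gamma_j\|\le\eta$. The part of the last block column of $\Delta_j$ above the diagonal block equals $\mathcal R_{j-1}^T\Gamma_j+\mathcal D_{j-1}^TAQ_j$, where $\mathcal D_0=0$.*

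*Proof.* Write $H=H_{1:j,j}$, and let $S$ be the symmetric matrix passed to `chol`. Since $\|\mathcal Q_j\|\le\Lambda$, the standard bounds for matrix products give $\|\Gamma_j\|\le O(\varepsilon)\Lambda^2$ and

$$\|S+H^TH-(AQ_j)^TAQ_j\|\le O(\varepsilon)\Lambda^4 .$$

If `chol` succeeds, put $\widetilde S=H_{j+1,j}^TH_{j+1,j}$. If it does not, then $\lambda_{\min}(S)\le O(\varepsilon)\|S\|$ by [9, Theorem 10.7], and we put $\widetilde S=S-\max\{\lambda_{\min}(S),0\}I$. In both cases $\|\widetilde S-S\|\le O(\varepsilon)\Lambda^4$, in the first by [9, Theorem 10.3]. Define

$$\mathcal G_j=\begin{bmatrix}\mathcal R_{j-1}^T\mathcal R_{j-1}&\mathcal R_{j-1}^TH\\ H^T\mathcal R_{j-1}&H^TH+\widetilde S\end{bmatrix}.$$

The Schur complement of the leading block is $\widetilde S$. This proves the equivalence in (a), and $\mathcal G_j=\mathcal R_j^T\mathcal R_j$ on success. The bound for triangular solves [9, Theorem 8.5] then gives

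$$\mathcal Q_jH+Q_{j+1}H_{j+1,j}=AQ_j+D_j,\qquad \|D_j\|\le O(\varepsilon)\Lambda^2(\Lambda+\|Q_{j+1}\|).$$

Part (b) follows from $\mathcal R_{j-1}^TH=(\mathcal X_{j-1}+\mathcal D_{j-1})^TAQ_j+\mathcal R_{j-1}^T\Gamma_j$. Every block of $\Delta_k$ is therefore $O(\varepsilon)\Lambda^4$, and summing over the blocks completes the proof. ∎

We take $\eta\ge\varepsilon$ large enough that it also bounds the $O(\varepsilon)$ errors of the auxiliary operations in Section 3.

### 2.1 An augmented Arnoldi relation

Every inner product in line 4 involves $AQ_k$. If $A$ were enlarged by a null space, these inner products would not detect it. The next theorem makes this precise and needs no assumption on $\kappa(A)$. Set

$$\mathcal F_k=I-\mathcal Q_{k+1}^T\mathcal Q_{k+1},\qquad Y_k=E_1^T\mathcal R_k^{-1}.$$

**Theorem 1.** *Suppose that steps $1,\dots,k$ are regular. There are a matrix $L$ with $\|L\|^2\le O(\varepsilon)$ and a matrix $J=\operatorname{diag}(\pm1)$ such that*

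$$\widetilde{\mathcal Q}_{k+1}=\begin{bmatrix}\mathcal Q_{k+1}\\ Y_k\\ L\mathcal R_k^{-1}\end{bmatrix}$$

*and its first $k$ block columns $\widetilde{\mathcal Q}_k$ satisfy*

$$\widetilde{\mathcal Q}_{k+1}^T(I\oplus M_0\oplus J)\widetilde{\mathcal Q}_{k+1}=I,\qquad \|(A\oplus0)\widetilde{\mathcal Q}_k-\widetilde{\mathcal Q}_{k+1}\underline{\mathcal H}_k\|\le\|\mathcal D_k\|+\|L\|.$$

*If no rounding errors occur after line 1, then $L=0$ and $\mathcal D_k=0$.*

*Proof.* Lemma 1 gives

$$\mathcal R_k^T\mathcal F_k\mathcal R_k=\mathcal G_k-(\mathcal X_k+\mathcal D_k)^T(\mathcal X_k+\mathcal D_k)=E_1M_0E_1^T+\Delta',\tag{2}$$

where $\|\Delta'\|\le O(\varepsilon)$, and $\Delta'=0$ in the absence of rounding errors. Write $\Delta'=L^TJL$ by a spectral decomposition. The first claim is then (2). The second follows from $\mathcal R_k^{-1}\underline{\mathcal H}_k=[0\ \ I]^T$, which implies $Y_k\underline{\mathcal H}_k=0$. ∎

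**Remark 1.** The smallest example is $A=1$ and $Q_1=c>0$, in exact arithmetic. If $c>1$, the first square root does not exist. If $c<1$, then $Q_2=\sqrt{1-c^2}$, and $\mathcal H_2$ has eigenvalues $1$ and $0$. For symmetric $A$ and $s=1$, the defect adds a point mass $M_0$ at zero to the spectral measure. This is a Uvarov transformation [18].

The Lanczos process is known to duplicate converged eigenvectors. Algorithm 1 cannot do so away from zero.

**Corollary 1.** *Suppose that steps $1,\dots,k$ are regular. Let $(\theta,v)$ and $(\theta',v')$ be eigenpairs of $\mathcal H_k$ with unit vectors, possibly equal. Put $\delta=\|H_{k+1,k}E_k^Tv\|$, and define $\delta'$ likewise. Then $\|(A-\theta I)\mathcal Q_kv\|\le2\delta+O(\varepsilon)$ and*

$$|\theta\theta'|\,\big|v^*v'-(\mathcal Q_kv)^*\mathcal Q_kv'\big|\le3(|\theta|\delta'+|\theta'|\delta+\delta\delta')+O(\varepsilon).$$

*Proof.* We have $\underline{\mathcal H}_kv=\theta v+f$ with $\|f\|=\delta$, and similarly for $v'$. Multiplying by $\mathcal Q_{k+1}$ gives the first bound. For the second, use $\|\mathcal F_k\|\le3$ and $\|\underline{\mathcal H}_k^T\mathcal F_k\underline{\mathcal H}_k\|\le O(\varepsilon)$, which follows from (2). ∎

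### 2.2 The mass at zero

Theorem 1 adds many null directions, but only $s$ of them matter. From now on $A$ is nonsingular and $\kappa\ge\|A^{-1}\|$, so that $\kappa\ge1$. If steps $1,\dots,k-1$ are regular, define

$$C_k=(A\mathcal Q_k)^+Q_1,\qquad K_k=\begin{bmatrix}I\\-C_k\end{bmatrix},\qquad Z_k=\mathcal X_kK_k,\qquad M_k=M_0+K_k^T\Delta_kK_k,$$

with $C_0=0$ and $Z_0=Q_1$. Also put $\rho_k=\sigma_{\min}(Z_k)$ and $\beta_k=\|\mathcal Q_k^+\|$.

The matrix $Z_k$ is the smallest block residual attainable from the computed basis. Hence $\rho_k$ and $\|Z_k\|$ are nonincreasing. When step $k$ succeeds, $M_k=K_k^T(\mathcal R_k^T\mathcal R_k-\mathcal X_k^T\mathcal X_k)K_k$ is an $s\times s$ compression of the Cholesky residual. We call it the *mass*.

An index $k\in\{1,\dots,p\}$ is *admissible* if steps $1,\dots,k-1$ are regular and $\rho_{k-1}\ge1000\zeta$. Here, and for the rest of the paper, $\zeta$ and $\chi\ge1$ are numbers such that

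$$\zeta\ge\eta\kappa^2,\qquad \|M_0\|\le90\zeta,\qquad p\chi\sqrt\zeta\le10^{-2},\qquad \|Z_{k-1}\|\le\chi\rho_{k-1}\ \text{ for admissible }k.\tag{3}$$

For $s=1$ the last condition holds with $\chi=1$. If `IO` has $O(\varepsilon)$ LOO, then (3) reduces in that case to $O(\varepsilon)\kappa^2\le1$, with $\zeta=O(\varepsilon)\kappa^2$.

By (3), $\zeta\le10^{-4}$ and the singular values of $Q_1$ lie in $[0.99,1.01]$. In particular, $k=1$ is admissible. We make no attempt to optimize constants.

At step $k$, we write each $x\in\mathbb R^{(k+1)s}$ uniquely as

$$x=K_ka+\begin{bmatrix}0\\ d\end{bmatrix},\qquad w=\|A\mathcal Q_kd\|,\qquad\text{so that}\qquad \|\mathcal X_kx\|^2=\|Z_ka\|^2+w^2.\tag{4}$$

**Lemma 2.** *Assume (3), let $k$ be admissible, and let $\mu\ge100\zeta^2$.*

*(a) $\mathcal Q_k$ has full rank, $\beta_k\le2.02/\rho_{k-1}$, and $\sqrt\zeta\,\beta_k\le0.02$. If $M_{k-1}\preceq\mu I$, then $\beta_k\le2\max\{1,\sqrt\mu/\rho_{k-1}\}$.*

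*(b) If $0\le j<k$ and $M_i\preceq\mu I$ for $j\le i<k$, then*

$$\|K_k-K_j\|\le2\kappa\big(\|Z_j\|+p\chi\sqrt\mu\big),\qquad \|M_k-M_j\|\le12\zeta\big(\|Z_j\|+p\chi\sqrt\mu\big).$$

*(c) $\|K_k\|\le3\kappa$ and $\|M_k\|\le100\zeta$.*

*(d) In the notation (4), $\|x\|\le\kappa(3\|a\|+\beta_kw)$ and*

$$\big|x^T\mathcal G_kx-\|\mathcal X_kx\|^2-a^TM_ka\big|\le6\zeta\beta_k\|a\|w+\zeta\beta_k^2w^2 .$$

*(e) If $k+1$ is admissible, then $\|\mathcal D_kx\|\le\zeta(3/\rho_k+\beta_k)\|\mathcal X_kx\|\le0.01\|\mathcal X_kx\|$.*

*Proof.* We use induction on $k$. Part (a) is clear for $k=1$.

Let $k>1$ and $\rho=\rho_{k-1}$. By (4), $\mathcal X_{k-1}$ has full rank. Take $v=\mathcal R_{k-1}x$ with $\|\mathcal X_{k-1}x\|=1$, so that $\|a\|\le1/\rho$ and $w\le1$. Part (e) for $k-1$ gives $\|\mathcal Q_kv\|\ge0.99$. Hence $\mathcal Q_k$ has full rank and $\beta_{k-1}\le\beta_k$. Bounding $\|v\|^2$ by (d) for $k-1$ and maximizing over $x$ yields

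$$0.98\beta_k^2\le1.01+\frac{\mu}{\rho^2}+\frac{6\zeta\beta_k}{\rho}\le1.01+\frac{\mu+100\zeta^2}{\rho^2}+0.09\beta_k^2 .$$

This gives the last bound in (a). By (c) for $k-1$ we may take $\mu=100\zeta$, and the other two bounds follow.

For (b), note that $C_l-C_i=(A\mathcal Q_l)^+Z_i$ for $i<l\le k$, and that $\|(A\mathcal Q_l)^+\|\le\kappa\beta_l$. Let $l$ be the largest index in $\{j+1,\dots,k\}$ with $\rho_{l-1}\ge\sqrt\mu$, or $l=j$ if there is none. By (a), $\|C_l-C_j\|\le2\kappa\|Z_j\|$. For $l<i\le k$, (a) and (3) give

$$\|C_i-C_{i-1}\|\le\frac{2\kappa\sqrt\mu}{\rho_{i-1}}\|Z_{i-1}\|\le2\kappa\chi\sqrt\mu .$$

Summing proves the first bound in (b). With $j=0$ and $\mu=100\zeta$, it gives $\|C_k\|\le2.22\kappa$. Thus $\|K_k\|\le3\kappa$ and $\|M_k-M_0\|\le9\zeta$, which proves (c).

Since the $\Delta_i$ are nested, $M_k-M_j=K_k^T\Delta_kK_k-K_j^T\Delta_kK_j$. Its norm is at most $6\kappa\eta\|K_k-K_j\|$, which completes (b).

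For (d), put $t=[0\ \ d^T]^T$, so that $\|t\|\le\kappa\beta_kw$. The expression to be bounded equals $2(K_ka)^T\Delta_kt+t^T\Delta_kt$, and both claims follow from (c). Finally, (e) follows from $\|\mathcal D_k\|\le\eta$, (d), and (4). ∎

Part (b) says that the mass settles as the residual decreases. It also accounts for the leading part of the LOO.

**Corollary 2.** *Assume (3). If $k\ge1$, $k+1$ is admissible, and $\|\mathcal F_k\|\le\frac12$, then*

$$\|\mathcal F_k-Y_k^TM_kY_k\|\le30\zeta/\rho_k,\qquad \|Y_k\|^2\le1.54/\rho_k^2 .$$

*Proof.* Let $v=\mathcal R_kx$ be a unit vector, so that $a=Y_kv$. By Lemma 2(e), $\|\mathcal X_kx\|^2\le1.5/0.99^2\le1.54$, which bounds $Y_k$. Since $\beta_k\le\sqrt2$, parts (d) and (e) give

$$|v^T\mathcal F_kv-a^TM_ka|\le1.54\,\zeta\Big(\frac{6\sqrt2}{\rho_k}+2+2.01\Big(\frac3{\rho_k}+\sqrt2\Big)\Big).$$

Now use $\rho_k\le1.01$. ∎

The part of the LOO that can grow like $1/\rho_k^2$ therefore has rank at most $s$. The remainder grows at most like $1/\rho_k$, as the LOO of MGS does [13].

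### 2.3 Breakdown or spurious eigenvalues

**Theorem 2.** *Assume (3). Let $j\ge0$ be such that $j+1$ is admissible, put $\lambda=\lambda_{\min}(M_j)$, and suppose that*

$$|\lambda|\ge30\zeta\big(\|Z_j\|+p\chi\|M_j\|^{1/2}\big).\tag{5}$$

*Then every admissible $k>j$ satisfies $\|M_k-M_j\|\le|\lambda|/2$, and the following hold.*

*(a) If $\lambda<0$ and $\|Z_k\|^2\le|\lambda|/2$, then `chol` breaks down in step $k$.*

*(b) If $\lambda>0$ and $\rho_{k-1}\ge\rho_*:=1000\zeta(\|M_j\|/\lambda)^{1/2}$, then step $k$ is regular. Moreover,*

$$\|\mathcal Q_{k+1}\|\le1.4,\qquad \zeta\beta_k\le\frac{\sqrt\lambda}{15},\qquad \|Y_k\|\le\frac2{\sqrt\lambda},\qquad \|\mathcal R_k^{-1}\|\le\frac{7\kappa}{\sqrt\lambda}.\tag{6}$$

*Thus, if $\lambda>0$, all steps are regular up to and including the first one with $\rho_k<\rho_*$.*

*Proof.* By (5) and Lemma 2(c),

$$30\zeta\le\sqrt{|\lambda|}\le10\sqrt\zeta .\tag{7}$$

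Put $\mu=1.5\|M_j\|$, so that $\mu\ge100\zeta^2$. If $\|M_i-M_j\|\le|\lambda|/2$ for $j\le i<k$, then these $M_i$ satisfy $M_i\preceq\mu I$. Lemma 2(b) and (5) then give $\|M_k-M_j\|\le|\lambda|/2$. The first claim follows by induction.

For (a), let $a$ be a unit eigenvector of $M_k$ for its smallest eigenvalue, and let $x=K_ka$. Then

$$x^T\mathcal G_kx=\|Z_ka\|^2+a^TM_ka\le0,$$

and Lemma 1(a) applies.

For (b), Lemma 2(a) and (7) give $\zeta\beta_k\le\max\{2\zeta,\sqrt\lambda/400\}\le\sqrt\lambda/15$. Therefore

$$6\zeta\beta_k\|a\|w\le0.4\sqrt\lambda\,\|a\|w\le\tfrac14\lambda\|a\|^2+0.16w^2 .$$

Since $M_k\succeq\frac12\lambda I$, Lemma 2(d) yields

$$x^T\mathcal G_kx\ge0.8\|\mathcal X_kx\|^2+\tfrac14\lambda\|a\|^2 .\tag{8}$$

The right side is positive for $x\ne0$, so `chol` succeeds.

If $v=\mathcal R_kx$ is a unit vector, then (8) gives $w\le\|\mathcal X_kx\|\le1.12$ and $\|Y_kv\|=\|a\|\le2/\sqrt\lambda$. Also $\beta_k\le0.02/\sqrt\zeta\le0.2/\sqrt\lambda$ by (7). Hence $\|x\|\le7\kappa/\sqrt\lambda$ by Lemma 2(d), and $\eta\|x\|\le7/30$. Lemma 1(a) now gives

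$$\|\mathcal Q_{k+1}\|\le1.12+\tfrac7{30}\max\{1,\|\mathcal Q_{k+1}\|/2\},$$

which forces $\|\mathcal Q_{k+1}\|\le1.4$. ∎

In case (b), the process finds the null space that it has created. To locate individual eigenvalues we use the condition

$$z^TAz\ge\|z\|^2/\kappa\qquad\text{for all }z\in\mathbb R^m.\tag{9}$$

Under (9), every Ritz value of the exact Arnoldi process has real part at least $1/\kappa$. Note that forming $\mathcal H_{k+1}$ requires only lines 3 and 4 of step $k+1$.

**Theorem 3.** *Let $k<p$ be as in Theorem 2(b), and put*

$$\vartheta_k=\frac{4\|Z_k\|+30\zeta}{\sqrt\lambda}.$$

*Then $\mathcal H_{k+1}$ is within $\vartheta_k$ of a matrix orthogonally similar to $(U^TAU)\oplus0_{s\times s}$, where $U\in\mathbb R^{m\times ks}$ has singular values in $[0.99-0.36\vartheta_k,\,1.4]$.*

*If (9) holds and $\vartheta_k\le1/(4\kappa)$, then exactly $s$ eigenvalues of $\mathcal H_{k+1}$ have modulus at most $\vartheta_k$. The others have real part at least $1/(2\kappa)$.*

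*Proof.* Write $\mathcal Q=\mathcal Q_{k+1}$. For unit vectors $v=\mathcal R_kx$ and $c\in\mathbb R^{ks}$, Lemma 1 gives

$$v^T\underline{\mathcal H}_kc=x^T\mathcal G_k\begin{bmatrix}0\\ c\end{bmatrix}=(\mathcal Qv-\mathcal D_kx)^TA\mathcal Q_kc+x^T\Delta_k\begin{bmatrix}0\\ c\end{bmatrix}.$$

The last block column of $\mathcal H_{k+1}-\mathcal Q^TA\mathcal Q$ is $\Gamma_{k+1}$. By (6) and (7),

$$\|\mathcal H_{k+1}-\mathcal Q^TA\mathcal Q\|\le2.4\,\eta\|\mathcal R_k^{-1}\|+\eta\le17\zeta/\sqrt\lambda .$$

Let $\mathcal N$ be the $s$-dimensional range of $\mathcal R_kK_k$. A unit vector $v=\mathcal R_kK_ka$ has $\|a\|^2\le2/\lambda$, and so

$$\|\mathcal Qv\|\le\sigma:=(\|Z_k\|+3\zeta)\sqrt{2/\lambda}\le0.36\vartheta_k .$$

Let $\Pi$ be the orthogonal projector onto $\mathcal N^\perp$. Then $\|\mathcal Q-\mathcal Q\Pi\|\le\sigma$, whence

$$\|\mathcal H_{k+1}-\Pi\mathcal Q^TA\mathcal Q\Pi\|\le17\zeta/\sqrt\lambda+2.8\sigma\le\vartheta_k .$$

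Let $U$ be $\mathcal Q$ times an orthonormal basis of $\mathcal N^\perp$. For $v=\underline{\mathcal H}_kd$, Lemma 2 gives $\|v\|^2\le1.0004w^2$ and $\|\mathcal Qv\|\ge(1-\zeta\beta_k)w$. These vectors form a space of dimension $ks$, so the $ks$ largest singular values of $\mathcal Q$ are at least $0.99$. Consequently $\sigma_{\min}(U)\ge0.99-\sigma$.

Under the additional assumptions, $\sigma_{\min}(U)\ge0.9$, so the field of values of $U^TAU$ lies in $\operatorname{Re}z\ge0.81/\kappa$. Any perturbation of $(U^TAU)\oplus0$ of norm at most $\vartheta_k$ thus has its eigenvalues in the disjoint sets $|z|\le\vartheta_k$ and $\operatorname{Re}z\ge0.56/\kappa$. Continuity of the eigenvalues gives the count. ∎

When $\lambda$ and $\|Z_k\|$ are both of order $\zeta$, the radius $\vartheta_k$ is of order $\sqrt\zeta$.

Some hypothesis like (5) is necessary, since a run may commit no rounding errors at all. For $s=1$, it holds as soon as the LOO clearly exceeds the remainder in Corollary 2.

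**Corollary 3.** *Assume (3) with $s=\chi=1$. Suppose that $j$ steps have been completed, where $1\le j<p$, and that*

$$\|\mathcal F_j\|=N\zeta/\rho_j\le\tfrac12\qquad\text{with } N\ge2000p .$$

*Then $|M_j|\ge N^2\zeta^2$, and within the $p$ steps the following holds.*

* *If $M_j<0$, the process fails no later than the first step $k$ with $\rho_k^2\le|M_j|/2$.*
* *If $M_j>0$, it is regular through the first step $k$ with $\rho_k<1000\zeta$. If this $k$ is less than $p$, Theorem 3 holds with $\vartheta_k\le4030/N$.*

*Proof.* We have $\rho_j\ge2N\zeta$, so $j+1$ is admissible. Corollary 2 gives

$$|M_j|\ge(N-30)\zeta\rho_j/1.54\ge N\zeta\rho_j/2\ge N^2\zeta^2 .$$

Thus $|M_j|\ge60\zeta\rho_j$ and $|M_j|^{1/2}\ge60p\zeta$, which together imply (5).

If $M_j<0$, then $\mathcal G_j\succ0$ gives $\rho_j^2>|M_j|$, so $k>j$. Unless the process has already failed, $k$ is admissible because $(|M_j|/2)^{1/2}\ge1000\zeta$. Theorem 2(a) now applies. If $M_j>0$, apply Theorems 2(b) and 3. ∎

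The residual does become small under (9), by the argument of [6].

**Lemma 3.** *Under (3) and (9), every admissible $k$ satisfies $\|Z_k\|\le1.01(1-\kappa^{-2})^{k/2}+6\zeta$.*

*Proof.* The columns of $Z_{k-1}+\mathcal D_{k-1}K_{k-1}$ lie in the range of $\mathcal Q_k$. By the minimality of $Z_k$,

$$\|Z_k\|\le\|Z_{k-1}-\kappa^{-1}A(Z_{k-1}+\mathcal D_{k-1}K_{k-1})\|\le(1-\kappa^{-2})^{1/2}\|Z_{k-1}\|+3\eta .$$

Iterate, using $1-(1-\kappa^{-2})^{1/2}\ge1/(2\kappa^2)$. ∎

## 3 A variant with a shortened first block

Theorem 2 allows $j=0$, so the sign of the mass can be chosen in advance. Let `IO` have $O(\varepsilon)$ LOO and relative residual. After line 1 of Algorithm 1, set

$$Q_1\leftarrow Q_1/(1+30\zeta),\qquad R_{11}\leftarrow(1+30\zeta)R_{11}.\tag{10}$$

Then $M_0$ is within $\eta$ of $(1-(1+30\zeta)^{-2})I$, and so $50\zeta I\preceq M_0\preceq70\zeta I$. The right side of (5) is at most $34\zeta$. Under (3), Theorem 2(b) therefore applies with $j=0$, $\lambda\ge50\zeta$, and $\rho_*\le1200\zeta$.

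### 3.1 GMRES

For a right-hand side $Q_1a$, GMRES solves $\min_c\|E_1a-\underline{\mathcal H}_kc\|$ and returns $\mathcal Q_kc$. With a backward stable least squares solver, the computed $\hat c$ and $\hat x_k$ satisfy

$$\hat c=\arg\min_c\left\|(\mathcal R_k+\delta\mathcal R)\begin{bmatrix}a\\-c\end{bmatrix}\right\|,\qquad \hat x_k=(\mathcal Q_k+\delta\mathcal Q)\hat c,\qquad \|\delta\mathcal R\|,\|\delta\mathcal Q\|\le\eta .$$

The cross term in Lemma 2(d) contains the factor $\beta_k$, which grows once orthogonality is lost. The structure of $\Delta_k$ allows us to remove this factor. The proof is in Appendix A.

**Lemma 4.** *Let $k$ be as in Theorem 2(b). Then, in the notation (4),*

$$\left|(K_ka)^T\Delta_k\begin{bmatrix}0\\ d\end{bmatrix}\right|\le155\,p^{3/2}\chi\zeta\,\|a\|w .$$

**Theorem 4.** *Let $k$ be as in Theorem 2(b). Then the true residual satisfies*

$$\|Q_1a-A\hat x_k\|\le\|Z_ka\|+170\,p^{3/2}\chi\zeta\|a\|,$$

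*whereas the residual estimate satisfies $\min_c\|E_1a-\underline{\mathcal H}_kc\|\ge\frac12\sqrt\lambda\,\|a\|$.*

*Proof.* The second claim follows from (8). For the first, let $\|a\|=1$ and put

$$x=K_ka,\qquad d=C_ka-\hat c,\qquad t=[0\ \ d^T]^T,\qquad w=\|A\mathcal Q_kd\|,\qquad \widehat{\mathcal R}=\mathcal R_k+\delta\mathcal R .$$

By Lemma 2(a) and (d), $0.99w\le\|\widehat{\mathcal R}t\|\le1.01w$. The normal equations give $(\widehat{\mathcal R}t)^T\widehat{\mathcal R}(x+t)=0$. Since $Z_k$ is orthogonal to $A\mathcal Q_k$, we also have $t^T\mathcal G_kx=t^T\Delta_kx$. Hence

$$\|\widehat{\mathcal R}t\|^2=-t^T\Delta_kx-(\delta\mathcal R\,t)^T\mathcal R_kx-(\widehat{\mathcal R}t)^T\delta\mathcal R\,x .$$

Lemma 4 bounds the first term. Because $\|Z_k\|\le\chi\rho_{k-1}$, the second is at most

$$\zeta\beta_kw\big(\|Z_k\|+10\sqrt\zeta\big)\le(2.02\chi+0.2)\zeta w .$$

The third is at most $3.03\zeta w$. It follows that $w\le164p^{3/2}\chi\zeta$. Finally,

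$$Q_1a-A\hat x_k=Z_ka+A\mathcal Q_kd-A\,\delta\mathcal Q\,\hat c,$$

and $\eta\|\hat c\|\le3\zeta+\zeta\beta_kw$. ∎

For a single right-hand side, no assumption on computed quantities remains.

**Corollary 4.** *Let $s=1$, $B=b\ne0$, $p=m$, and $\zeta=\eta\kappa^2$. Assume $m\sqrt\zeta\le10^{-2}$, which is a condition of the form $O(\varepsilon)\kappa^2\le1$. Run Algorithm 1 with (10). Then there is a $k\le m$ such that steps $1,\dots,k$ are regular and*

$$\|b-A\hat x_k\|\le O(\varepsilon)\kappa^2\|b\| .$$

*The relative residual estimate is at least $3\sqrt\zeta$ in all of these steps. Under (9), one can take $k\le\lceil2\kappa^2\ln(1/\zeta)\rceil$.*

*Proof.* While $\rho_{k-1}\ge1000\zeta$, step $k$ is regular and $\mathcal Q_k$ has full rank. Full rank at $k=m$ implies $\rho_m=0$. So there is a first $k\le m$ with $\rho_k<1000\zeta$. Apply Theorem 4 with $a=R_{11}$, and use $\|b-Q_1R_{11}\|\le O(\varepsilon)\|b\|$. The bound on $k$ follows from Lemma 3. ∎

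**Remark 2.** A code that monitors only the usual estimate would report stagnation at half the attained number of digits. Below that level, the stopping test must use the true residual.

### 3.2 `BCGS-PIP+`

The method `BCGS-PIP+` of [2] applies `BCGS-PIP` again to the output of the first pass. We use the following result [3, Theorem 3.4]. Suppose that $[Q,R]=\mathtt{IO}(X)$ satisfies

$$\|R^TR-X^TX\|\le O(\varepsilon)\|X\|^2,\qquad \|QR-X\|\le O(\varepsilon)(\|X\|+\|Q\|\|R\|).$$

Then `BCGS-PIP` has LOO at most $O(\varepsilon)\kappa^2(\mathcal U)$ on any input $\mathcal U$ with $O(\varepsilon)\kappa^2(\mathcal U)\le\frac12$.

**Corollary 5.** *Assume (3), and run Algorithm 1 with (10). As long as $k<p$ and $\rho_k\ge1200\zeta$, steps $1,\dots,k$ are regular. A second pass over $\mathcal Q_{k+1}$, with an `IO` as above, then returns a basis $\widehat{\mathcal Q}$ with*

$$\|I-\widehat{\mathcal Q}^T\widehat{\mathcal Q}\|\le O(\varepsilon)\big(1+\zeta/\rho_k^2\big).$$

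*Proof.* Theorem 2(b) gives regularity. By (6) and Lemma 2(a),

$$\kappa^2(\mathcal Q_{k+1})\le8\max\{1,100\zeta/\rho_k^2\}\le10^{-3}/\zeta .$$

Since $\zeta\ge\eta$, the quoted result applies. ∎

For $\rho_k\ge\sqrt\zeta$, this is the $O(\varepsilon)$ bound of [2]. It continues down to $\rho_k=1200\zeta$, where $\kappa(\mathcal X_k)\ge0.99/\rho_k$ is at least of order $1/\zeta$.

## 4 An example in floating-point arithmetic

Both signs occur with an exactly normalized starting vector and ordinary rounding.

**Theorem 5.** *Consider binary arithmetic with rounding to nearest and $\varepsilon=2^{-t}$. There is a constant $c$ such that, for all large $t$, there are symmetric tridiagonal floating-point matrices $A_+$ and $A_-$ of order $46t$ with the following properties.*

* *Their spectra lie in $[\frac14,\frac34]$, their subdiagonal entries are at least $t^{-c}$, and $\|A_+-A_-\|\le t^c\varepsilon$.*
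* *For $A_-$, Algorithm 1 with $Q_1=e_1$ suffers a square root breakdown within $23t$ steps.*
* *For $A_+$, it produces a Ritz value of modulus at most $t^c\sqrt\varepsilon$ within $23t$ steps.*

*Proof.* Take $s=\chi=1$, $\kappa=4$, $p=23t$, $\Lambda=8\sqrt{p+1}$, and $\zeta=16\eta$. Then $\zeta/\varepsilon$ is bounded by a polynomial in $t$, and (3) holds for large $t$. Let $g_0$ be the largest power of two not exceeding $\varepsilon/(1000\zeta)$. The numbers

$$g_\pm=g_0\mp\frac{\varepsilon}{4g_0}$$

are representable for large $t$. Let $A_\pm$ have diagonal entries $\frac12$, first off-diagonal entry $g_\pm/2$, and all other off-diagonal entries $\frac18$. The first property and (9) follow from Gershgorin's theorem and the choice of $g_0$.

Write $g=g_\pm$. In step 1, $H_{11}=\frac12$ exactly. We have $g^2=g_0^2\mp\varepsilon/2+o(\varepsilon)$, and floating-point numbers in $[1,2]$ are $2\varepsilon$ apart. So $P_1$ rounds to $(1+g_0^2)/4$. Then $H_{21}=g_0/2$ and $Q_2=(g/g_0)e_2$ exactly, and the step is regular. Since $C_1=2/(1+g^2)$,

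$$M_1=\frac{g_0^2-g^2}{(1+g^2)^2},\qquad \rho_1=\frac g{\sqrt{1+g^2}} .$$

For large $t$ we obtain $\varepsilon/3\le\pm M_1\le\varepsilon$ and $1000\zeta\le\rho_1\le2g_0$. The right side of (5) with $j=1$ is at most $0.06\varepsilon+o(\varepsilon)$, so (5) holds. By Lemma 3, unless the process fails first, $\rho_k<1000\zeta$ for some $k\le22t$.

For $A_+$, Theorems 2(b) and 3 now give an eigenvalue of modulus at most $4030\zeta\sqrt{3/\varepsilon}$.

For $A_-$, we have $(|M_1|/2)^{1/2}\ge1000\zeta$, so Theorem 2(a) shows that some step $k\le22t$ fails. If it fails because $\|\mathcal Q_{k+1}\|>\Lambda$, then some column $q=Q_i$ with $i\le k+1$ has $\|q\|>8$. By (9), the computed argument of the square root in step $i$ is at most

$$(1+O(\varepsilon))\|q\|^2-(1-O(\varepsilon))\|q\|^4/16<0 .$$

A square root breakdown therefore occurs in either case. ∎

In exact arithmetic, the process reproduces $A_\pm$ and runs for $46t$ steps, with all Ritz values in $[\frac14,\frac34]$.

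**Remark 3.** Lund [10, Section 4] reports block Arnoldi runs on a fixed problem whose outcome changes with the number of threads. Dependence on the sign of a rounding error is a natural explanation, although we have not examined those runs.

## 5 Conclusions

Under (3), the loss of orthogonality of `BCGS-PIP` in the Arnoldi process acts to leading order like a mass at the eigenvalue zero. Once (5) holds, a negative eigenvalue of this mass leads to failure as the residual decreases. A positive definite mass leads instead to spurious zero eigenvalues, in the sense of Theorem 3. These spoil the residual estimate of GMRES but do little harm to its iterates. Shortening the first block selects the positive case. For $s=1$ and $O(\varepsilon)\kappa^2(A)<1$, it moves the guaranteed relative residual from the $\sqrt\varepsilon$ level, where (1) expires, to $O(\varepsilon)\kappa^2(A)$.

We have not shown that the factor $\kappa^2(A)$ is sharp. For $s>1$, the analysis stops when the fastest residual direction has converged, and it assumes a bound on the conditioning of the block residuals. Deflation, polynomial $s$-step bases, and `BCGS-PIPI+`, whose second pass feeds back into the first, need separate analyses.

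## A Proof of Lemma 4

Write $d_1,\dots,d_k$ for the blocks of $d$. We show that $d_i$ can be large only when the residual $Z_{i-1}$ is small, and that the error multiplying $d_i$ is then correspondingly small.

### A.1 The blocks of $d$

We claim that

$$\|d_i\|\le25\,\|\mathcal Q_kd\|/\rho_{i-1},\qquad 1\le i\le k.\tag{11}$$

Normalize $\|\mathcal Q_kd\|=1$. Append a zero block to $d$, and write the result as $\mathcal R_kx$. By (6), $\|d\|\le\beta_k\le\sqrt\lambda/(15\zeta)$, and therefore

$$\|E_1^Tx\|\le\frac2{15\zeta},\qquad \|x\|\le\frac\kappa{2\zeta},\qquad \|\mathcal X_kx\|\le1+\eta\|x\|\le1.5 .$$

Let $u=\mathcal R_ky$ be a unit vector supported in the first $i$ blocks. Then $y$ is supported in the same blocks. For $i>1$, Lemma 2 at step $i-1$ and $\|\mathcal Q_i\|\le1.4$ give

$$\|\mathcal X_ky\|\le1.5,\qquad \|E_1^Ty\|\le\frac{1.5}{\rho_{i-1}},\qquad \|y\|\le\frac{8\kappa}{\rho_{i-1}} .$$

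The last bound uses $\|y\|\le1.5\kappa(3/\rho_{i-1}+\beta_{i-1})$ and $\beta_{i-1}\le2.02/\rho_{i-1}$. For $i=1$ we have $y=u$, and all three bounds hold directly.

Expanding $u^Td=y^T\mathcal G_kx$ by Lemma 1, we find

$$|u^Td|\le\|\mathcal X_ky\|\|\mathcal X_kx\|+90\zeta\|E_1^Ty\|\|E_1^Tx\|+\eta\|y\|\|x\|\le2.25+\frac{18+4}{\rho_{i-1}} .$$

Since $\rho_{i-1}\le1.01$, this proves (11).

### A.2 The block columns of $\Delta_k$

Let $\|a\|=1$ and $x_i=K_ia$. Let $\Delta^{(i)}$ be the block column of $\Delta_k$ that corresponds to $AQ_i$. The vector $x_{i-1}$ is supported above the diagonal block of this column. Lemma 1(b) therefore gives

$$x_{i-1}^T\Delta^{(i)}=(\mathcal R_{i-1}x_{i-1})^T\Gamma_i+(\mathcal D_kx_{i-1})^TAQ_i .$$

Replacing $x_{i-1}$ by $x_k$ on the left and in the last term, we obtain

$$x_k^T\Delta^{(i)}=(\mathcal D_kx_k)^TAQ_i+g_i^T,\qquad \|g_i\|\le\eta\|\mathcal R_{i-1}x_{i-1}\|+2.4\,\eta\|x_k-x_{i-1}\| .$$

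Here $\|\mathcal R_{i-1}x_{i-1}\|^2=\|Z_{i-1}a\|^2+a^TM_{i-1}a$. Lemma 2(b) and (c), with $\mu=100\zeta$, yield

$$\|g_i\|\le6\eta\kappa\big(\|Z_{i-1}\|+10p\chi\sqrt\zeta\big).$$

We combine the first term with (11), and the second with $\sum_i\|d_i\|\le\sqrt p\,\beta_k\|\mathcal Q_kd\|$. Since $\|\mathcal Q_kd\|\le\kappa w$ and $\sqrt\zeta\,\beta_k\le0.02$,

$$\sum_{i=1}^k\|g_i\|\|d_i\|\le6\zeta\big(25p\chi+0.2p^{3/2}\chi\big)w\le152\,p^{3/2}\chi\zeta w .$$

The remaining terms sum to $(\mathcal D_kx_k)^TA\mathcal Q_kd$, which has modulus at most $3\zeta w$. This completes the proof. ∎
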